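\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{alg}{Algorithm}

\title{From the largest to the average row norm in the convergence\\ of greedy Motzkin-Kaczmarz methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Summary.}
The known convergence factors of the greedy randomized Motzkin-Kaczmarz (GRMK) method deteriorate with the largest squared row norm of the matrix. We show that this maximum can be replaced, up to a logarithm, by the average of the $t$ largest squared row norms, where $t$ measures the incoherence of the rows. The estimate holds for every run. For random row directions in $\mathbb R^n$, it gains up to a factor $n$ over the earlier bounds, apart from logarithms. It also determines the worst-case number of iterations needed to halve the error, again up to logarithms, for every choice of row norms that differ by a factor of at most $\sqrt n$. For arbitrary matrices we improve the one-step factor of Zhang and Li, and we give a multilevel estimate that also covers the block version of the method.

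\section{Introduction}\label{sec1}

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, and suppose that the system
\begin{equation}\label{sys}
Ax=b
\end{equation}
has a solution. Write $A^{(i)}$ for the $i$-th row, $w_i=\|A^{(i)}\|_2^2$ and $r_k=b-Ax_k$. A step of the Kaczmarz method \cite{Kac} with working row $i_k$ is
\begin{equation}\label{kacz}
x_{k+1}=x_k+\frac{r_k^{(i_k)}}{w_{i_k}}\,(A^{(i_k)})^T .
\end{equation}
Strohmer and Vershynin \cite{SV} drew the row with probability proportional to $w_i$. They obtained the factor $1-\lambda/\|A\|_F^2$ for the expected squared error, where $\lambda$ is the smallest positive eigenvalue of $A^TA$. The greedy randomized Kaczmarz (GRK) method of Bai and Wu \cite{BW} samples among the most distant hyperplanes and has a slightly smaller factor. Su, Han, Zeng and Xie \cite{SHZX} observed that its bound holds for every run, and sharpened it by adjusting the threshold.

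The other classical greedy rule, Motzkin's method \cite{Ag,MS}, selects the largest residual. Zhang and Li \cite{ZL} built on it the greedy randomized Motzkin-Kaczmarz (GRMK) method and a block version, the GMBK method. For $k\ge1$, their main theorem gives the GRMK method the expected convergence factor
\begin{equation}\label{zl}
1-\frac12\,\frac{\min_{i\ne i_{k-1}}w_i}{\max_{i\in\mathcal I_k}w_i}\,
\frac{\lambda}{\|A\|_F^2}\left(\frac{\|A\|_F^2}{\|A\|_F^2-\min_i w_i}+1\right),
\end{equation}
where $\mathcal I_k$ is the set of candidate rows. It differs from the GRK factor by a ratio of row norms. The two methods coincide when the rows have equal norms, so the main question about the GRMK method is how much unequal norms really cost.

To our knowledge, the strongest a priori answer is that of Nutini et al.\ \cite{Nut}. Order the rows so that $w_1\ge w_2\ge\cdots$, and let $\sigma\ge\sqrt{\lambda/m}$ be the Hoffman-type constant defined in \eqref{sigma} below. They proved the factor $1-\sigma^2/w_1$ for Motzkin's method, and their result on approximate greedy rules gives $1-\sigma^2/(2w_1)$ for the GRMK method. They also proved a multi-step bound for Motzkin's method that exploits exact orthogonality between rows. Unless the two longest rows are orthogonal, its factor is at least $1-\sigma^2/w_2$. Later refinements treat distance-based rules \cite{GMMN} or depend on the residuals met during the run \cite{HN,HM}.

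In this paper we count how often the long rows can be selected. A row has zero residual just after it is used, and nearly orthogonal rows restore that residual only slowly. Our main result, Theorem~\ref{thm2}, uses this to replace $w_1$ by a quantity
\[
\Omega_t\le(1+11\log_2t)\,\frac{w_1+\cdots+w_t}{t},
\]
where $t$ is limited only by the directions of the rows. For random directions, Theorem~\ref{thm3} shows that the worst-case number of iterations needed to halve the error is
\[
\min\{m,n\}+\frac{w_1+\cdots+w_{\min\{m,n\}}}{n\,\sigma^2}
\]
up to logarithmic factors. The upper bound holds for all row norms, and the lower bound holds whenever $w_1\le nw_m$. In particular, for such matrices with $m=O(n)$, the ratio of row norms in \eqref{zl} can be dropped from the iteration count at the price of $\log^2(m+n)$. For much taller matrices it cannot. Theorems~\ref{thm1} and~\ref{thm4} give improvements that need no incoherence.

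Section~\ref{sec2} fixes the notation and recalls the algorithms. Section~\ref{sec3} analyzes the GRMK method, and Section~\ref{sec4} proves the matching bounds for random directions. Section~\ref{sec5} treats widely separated row norms and the GMBK method.

\section{Notation and preliminaries}\label{sec2}

We assume $w_1\ge\cdots\ge w_m>0$ and put $w_i=0$ for $i>m$. The direction of row $i$ is $u_i=(A^{(i)})^T/\sqrt{w_i}$. Let $x_\star=A^\dagger b$ and $e_k=x_k-x_\star$. The initial guess always lies in the row space $\mathrm R(A^T)$, and hence so does every $e_k$. As in \cite{Nut}, set
\begin{equation}\label{sigma}
\sigma=\sigma(A)=\min\{\|Ax\|_\infty:\ x\in\mathrm R(A^T),\ \|x\|_2=1\}.
\end{equation}
Since $\|Ax\|_2^2\ge\lambda\|x\|_2^2$ on $\mathrm R(A^T)$, we have $\sigma^2\ge\lambda/m$. With $\alpha_k=u_{i_k}^Te_k$, the step \eqref{kacz} satisfies
\begin{equation}\label{pyth}
e_{k+1}=e_k-\alpha_ku_{i_k},\qquad u_{i_k}^Te_{k+1}=0,\qquad \|e_{k+1}\|_2^2=\|e_k\|_2^2-\alpha_k^2 .
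\end{equation}
The \emph{halving time} of a run is the first $k$ with $\|e_k\|_2\le\|e_0\|_2/2$.

Let $B$ be the $m\times m$ matrix with $B_{ij}=u_i^Tu_j$ for $i\ne j$ and $B_{ii}=0$, and let $B_S$ be its principal submatrix on an index set $S$. Define
\[
\mu_t=\max_{1\le|S|\le t}\frac{\|B_S\|_2}{\sqrt{|S|}} .
\]
Thus the restricted isometry constant \cite{CT} of order $j\le t$ of the directions is at most $\mu_t\sqrt j$. We call $t\in\{1,2,4,\ldots\}$ \emph{admissible} if
\[
32\,t\,\mu_t^2\le1 .
\]
This property does not depend on the row norms. The value $t=1$ is always admissible. If $|B_{ij}|\le\eta$ for all $i,j$, then $\mu_t\le\eta\sqrt t$, so every power of two up to $1/(6\eta)$ is admissible.

Throughout, $L=\ln(m+n)$, and $c,C$ are positive absolute constants that may change between occurrences. Section~\ref{sec4} uses two standard facts.

\begin{lemma}[{\cite[Theorem II.13]{DS}}]\label{lem1}
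Let $\Gamma$ be an $N\times j$ matrix, $N\ge j$, with independent standard normal entries, and let $\xi>0$. Its largest singular value exceeds $\sqrt N+\sqrt j+\xi$ with probability at most $\exp(-\xi^2/2)$. Its smallest singular value is below $\sqrt N-\sqrt j-\xi$ with probability at most $\exp(-\xi^2/2)$.
\end{lemma}

\begin{lemma}\label{lem2}
Every subspace of $\mathbb R^n$ of dimension $d\ge1$ contains a unit vector $v$ with $(u_i^Tv)^2\le4L/d$ for all $i$.
\end{lemma}

\begin{proof}
For a uniformly random unit vector $v$ of the subspace, $\Pr(|u_i^Tv|>\xi)\le2\exp(-d\xi^2/2)$ by \cite[Lemma 2.2]{Ball}. Take $\xi^2=4L/d$ and note that $2m/(m+n)^2<1$.
\end{proof}

The two methods of \cite{ZL} are as follows.

\begin{alg}[The GRMK and GMBK methods]\label{alg1}
Given $x_0$, repeat for $k=0,1,\ldots$ while $r_k\ne0$:
\begin{enumerate}
\item Compute
\[
\delta_k=\frac12\Big(\|r_k\|_\infty^2+\sum_{i=1}^m\frac{w_i}{\|A\|_F^2}|r_k^{(i)}|^2\Big),
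\qquad \mathcal I_k=\{i:\ |r_k^{(i)}|^2\ge\delta_k\}.
\]
\item GRMK: draw $i_k\in\mathcal I_k$ with probability proportional to $|r_k^{(i_k)}|^2/w_{i_k}$ and apply \eqref{kacz}.

GMBK: set $x_{k+1}=x_k+A_{\mathcal I_k}^\dagger(b_{\mathcal I_k}-A_{\mathcal I_k}x_k)$, where the subscript selects rows.
\end{enumerate}
If $r_k=0$, all later iterates are taken to be $x_\star$.
\end{alg}

Every candidate row satisfies
\begin{equation}\label{weak}
|r_k^{(i)}|^2\ge\tfrac12\|r_k\|_\infty^2\ge\tfrac12\sigma^2\|e_k\|_2^2,\qquad i\in\mathcal I_k .
\end{equation}
Theorems~\ref{thm2}--\ref{thm4} use no other property of the selection rule, so they also hold for Motzkin's method.

\section{The GRMK method}\label{sec3}

We start with an elementary one-step estimate. Here $\mathrm E_k$ is the expectation conditioned on the first $k$ steps.

\begin{theorem}\label{thm1}
Let $m_0=m$ and $m_k=m-1$ for $k\ge1$. Whenever $r_k\neq0$, the GRMK method satisfies
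\[
\mathrm E_k\|e_{k+1}\|_2^2\le\Big(1-\frac{\lambda}{m_k\max_{i\in\mathcal I_k}w_i}\Big)\|e_k\|_2^2 .
\]
\end{theorem}

\begin{proof}
Put $d_i=|r_k^{(i)}|^2/w_i$. By the Cauchy--Schwarz inequality,
\[
\mathrm E_k\alpha_k^2=\frac{\sum_{i\in\mathcal I_k}d_i^2}{\sum_{i\in\mathcal I_k}d_i}
\ge\frac1{|\mathcal I_k|}\sum_{i\in\mathcal I_k}d_i
\ge\frac1{\max_{i\in\mathcal I_k}w_i}\cdot\frac1{|\mathcal I_k|}\sum_{i\in\mathcal I_k}|r_k^{(i)}|^2 .
\]
The vector $r_k$ has at most $m_k$ nonzero entries, and $\mathcal I_k$ indexes those of largest modulus. So the last average is at least $\|r_k\|_2^2/m_k\ge\lambda\|e_k\|_2^2/m_k$. Now use \eqref{pyth}.
\end{proof}

\begin{remark}
Since $\|A\|_F^2>\|A\|_F^2-w_m\ge(m-1)\min_{i\ne i_{k-1}}w_i$, this factor is strictly smaller than \eqref{zl} for every matrix and every $k\ge1$.
\end{remark}

\begin{remark}\label{rem2}
The largest row norm cannot be removed without information on the directions. Let $m\ge4$ be even, let $w\ge1$, and put $\beta=\sqrt w\sin\phi$ with $\phi>0$ small. Take the two rows $(\beta,\pm\sqrt w\cos\phi,0)$ and $(m-2)/2$ copies of each of the rows $(\beta,0,\pm\sqrt{1-\beta^2})$. Then $A^TA$ is diagonal and $\lambda=m\beta^2$.

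For $e_0=(\cos\phi,\sin\phi,0)^T$, the long rows have residuals of modulus $2\beta\cos\phi$ and $0$, and the short rows have residuals of modulus $\beta\cos\phi$. By \eqref{weak} there is only one candidate, and $e_1=\cos2\phi\,(\cos\phi,-\sin\phi,0)^T$. By symmetry, the method alternates between the long rows forever, with factor
\[
\cos^22\phi\ge1-\frac{4\lambda}{mw}.
\]
\end{remark}

In this example the same two rows return at every step. The next lemma limits such returns when the rows are incoherent. For a set $J$ of consecutive steps, put
\[
\mathcal E_J=\sum_{k\in J}\alpha_k^2,\qquad y_J^{(i)}=\sum_{k\in J,\ i_k=i}\alpha_k\quad(1\le i\le m).
\]
Call $k\in J$ a \emph{return} in $J$ if $i_k=i_j$ for some $j\in J$ with $j<k$. Define $\hat y_J\in\mathbb R^m$ like $y_J$, but with the returns omitted. Then $\|\hat y_J\|_2^2$ is the sum of $\alpha_k^2$ over the steps of $J$ that are not returns.

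\begin{lemma}\label{lem3}
Let $t$ be admissible and let $g\le2t$ be a power of two. Let $J$ consist of at most $g$ consecutive steps \eqref{kacz}, with the rows chosen in any order. Then
\begin{equation}\label{ret}
\sum_{k\text{ a return in }J}\alpha_k^2\le36\mu_t^2g\,\mathcal E_J,\qquad
\|y_J-\hat y_J\|_2^2\le36\mu_t^2g\,\mathcal E_J .
\end{equation}
If moreover $g\le t$ and $256g\mu_t^2\le1$, then
\begin{equation}\label{rev}
\Big\|\sum_{k\in J}\alpha_ku_{i_k}\Big\|_2^2\ge\frac14\mathcal E_J .
\end{equation}
\end{lemma}

The proof uses the dyadic splitting familiar from the Rademacher--Menshov inequality. Oswald and Zhou \cite{OZ} used the related technique of triangular truncation for the cyclic Kaczmarz method. Here a short interval affects only a few rows, so the contributions of the different scales form a geometric series.

\begin{proof}
Write $\mu=\mu_t$ and number the steps of $J$ from $0$. A \emph{link} is a pair $f<l$ in $J$ with $i_f=i_l$. Its row is $i=i_f$, and its interior is $\{f+1,\ldots,l-1\}$. By \eqref{pyth}, $u_i^T(e_{f+1}-e_{l+1})=0$. As $B_{ii}=0$, this reads
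\begin{equation}\label{link}
z(f,l):=\sum_{f<k\le l,\ i_k=i}\alpha_k=-\sum_{f<k<l}B_{i,i_k}\alpha_k .
\end{equation}
Let $\mathcal F$ be a family of links in which links with the same row have disjoint interiors. We claim that
\begin{equation}\label{claim}
\sum_{(f,l)\in\mathcal F}z(f,l)^2\le36\mu^2g\,\mathcal E_J .
\end{equation}
Linking consecutive uses of each row gives the first inequality in \eqref{ret}. Linking the first and last uses of each repeated row gives the second.

We prove \eqref{claim} by induction on $g$. If $g\le2$, all interiors are empty and the left side is zero. Let $g\ge4$. A dyadic interval is a set $\{jh,\ldots,(j+1)h-1\}$ with $h$ a power of two. Its parent is the dyadic interval of length $2h$ containing it. Split the interior of each link into maximal dyadic intervals, called its pieces. The parent of a piece contains $f$ or $l$, so a link has at most two pieces of each length. A piece $I$ lies in $\{1,\ldots,g-2\}$, so its length satisfies $h\le g/4\le t/2$. Hence $\mu\sqrt h\le1/8$, and the induction hypothesis gives
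\[
\|y_I\|_2\le\|\hat y_I\|_2+6\mu\sqrt{h\,\mathcal E_I}\le\tfrac74\sqrt{\mathcal E_I}.
\]

Fix such an $I$, and let $S$ be the set of rows used at the steps of $J$ that lie in the parent of $I$. Then $|S|\le2h\le t$, and $y_I$ is supported in $S$. The links of $\mathcal F$ having $I$ as a piece have distinct rows. All these rows belong to $S$, because each such link has an endpoint in the parent. Therefore
\[
\sum_{\substack{(f,l)\in\mathcal F\\ I\text{ a piece of }(f,l)}}\big|(By_I)^{(i_f)}\big|^2
\le\|B_S\|_2^2\,\|y_I\|_2^2\le2h\mu^2\big(\tfrac74\big)^2\mathcal E_I .
\]
Let $z_h(f,l)$ be the sum of $(By_I)^{(i_f)}$ over the at most two pieces $I$ of $(f,l)$ of length $h$. Distinct dyadic intervals of length $h$ are disjoint, so
\[
\sum_{(f,l)\in\mathcal F}z_h(f,l)^2\le4h\mu^2\big(\tfrac74\big)^2\mathcal E_J .
\]
By \eqref{link}, $z=-\sum_hz_h$. The triangle inequality now yields
\[
\Big(\sum_{(f,l)\in\mathcal F}z(f,l)^2\Big)^{1/2}
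\le\tfrac72\mu\sqrt{\mathcal E_J}\sum_{h=1,2,4,\ldots,g/4}\sqrt h
\le\tfrac74(2+\sqrt2)\,\mu\sqrt{g\,\mathcal E_J}\le6\mu\sqrt{g\,\mathcal E_J},
\]
which is \eqref{claim}.

Under the additional assumptions, $36\mu^2g\le9/64$. Then \eqref{ret} gives $\|\hat y_J\|_2^2\ge\frac{55}{64}\mathcal E_J$ and
\[
\|y_J\|_2^2\ge\Big(\frac{\sqrt{55}-3}{8}\Big)^2\mathcal E_J\ge0.3\,\mathcal E_J .
\]
The left side of \eqref{rev} equals $y_J^T(I+B)y_J$. Since $y_J$ has at most $g\le t$ nonzero entries, this is at least $(1-\mu\sqrt g)\|y_J\|_2^2\ge\frac{15}{16}\|y_J\|_2^2\ge\mathcal E_J/4$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm2}
Let $t$ be admissible, and put
\[
\Sigma_t=\sum_{q=1,2,4,\ldots,t/2}\sqrt{q\,w_q},\qquad \Omega_t=w_t+162\,\mu_t^2\,\Sigma_t^2,
\]
with $\Sigma_1=0$. Every run of the GRMK method satisfies
\begin{equation}\label{main}
\|x_{k+2t}-x_\star\|_2^2\le\frac{4\Omega_t}{4\Omega_t+t\sigma^2}\,\|x_k-x_\star\|_2^2,\qquad k=0,1,2,\ldots,
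\end{equation}
and has halving time at most $2t+24\Omega_t/\sigma^2$. Moreover,
\begin{equation}\label{omega}
\Omega_t\le w_t+324\mu_t^2(\log_2t)\sum_{i=1}^tw_i\le(1+11\log_2t)\,\frac1t\sum_{i=1}^tw_i .
\end{equation}
\end{theorem}

\begin{proof}
We may assume $e_{k+2t}\ne0$. Let $J=\{k,\ldots,k+2t-1\}$ and $\mu=\mu_t$, and put
\[
\tau^2=\tfrac12\sigma^2\|e_{k+2t}\|_2^2,\qquad X=\mathcal E_J/\tau^2 .
\]
The error norm does not increase, so \eqref{weak} gives
\begin{equation}\label{each}
\alpha_j^2\ge\tau^2/w_{i_j},\qquad j\in J .
\end{equation}
In particular, at most $w_tX$ steps of $J$ use a row of index at least $t$.

For $q=1,2,4,\ldots,t/2$, let $N_q$ be the number of $j\in J$ with $q\le i_j<2q$. Take a power of two $g\le2t$ and cut $J$ into $2t/g$ blocks of length $g$. In each block, at most $q$ of the steps counted by $N_q$ are not returns in that block. Each of the remaining ones contributes at least $\tau^2/w_q$ to the first sum in \eqref{ret}. Summing over the blocks gives
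\[
N_q\le\frac Ug+Vg,\qquad U=2tq,\quad V=36\mu^2w_qX .
\]
If $V\le U\le4t^2V$, choose $g$ within a factor $\sqrt2$ of $\sqrt{U/V}$ to get $N_q\le\frac3{\sqrt2}\sqrt{UV}$. If $U>4t^2V$, choose $g=2t$ to get $N_q\le q+\sqrt{UV}$. If $U<V$, then $N_q\le2t\le U\le\sqrt{UV}$. In all cases,
\[
N_q\le q+\tfrac3{\sqrt2}\sqrt{UV}=q+18\mu\sqrt{tX}\sqrt{qw_q}.
\]
Counting all the steps of $J$, we obtain
\[
2t\le w_tX+(t-1)+18\mu\Sigma_t\sqrt{tX}\le w_tX+t+\frac t2+162\mu^2\Sigma_t^2X .
\]
Thus $\Omega_tX\ge t/2$, that is, $4\Omega_t\mathcal E_J\ge t\sigma^2\|e_{k+2t}\|_2^2$. Since $\mathcal E_J=\|e_k\|_2^2-\|e_{k+2t}\|_2^2$, this proves \eqref{main}.

If $\Omega_t=0$, the error vanishes after $2t$ steps. Otherwise, Bernoulli's inequality shows that $\lceil12\Omega_t/(t\sigma^2)\rceil$ applications of \eqref{main} divide the squared error by at least four. This gives the halving time.

Finally, $qw_q\le2\sum_{q/2<i\le q}w_i$, so the Cauchy--Schwarz inequality gives $\Sigma_t^2\le2(\log_2t)\sum_{i\le t}w_i$. Together with $\mu^2\le1/(32t)$, this yields \eqref{omega}.
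\end{proof}

\begin{remark}
For $t=1$ we have $\Omega_1=w_1$, and Theorem~\ref{thm2} recovers the order $w_1/\sigma^2$ of \cite{Nut}. Larger values of $t$ average out the long rows, and no two rows need to be exactly orthogonal. We have not optimized the constants, so the gain is one of order and appears when $t$ is large and the row norms are uneven.
\end{remark}

\section{Matrices with random row directions}\label{sec4}

We now consider Gaussian matrices whose rows have been rescaled to prescribed norms. For these matrices Theorem~\ref{thm2} is optimal up to logarithms.

\begin{theorem}\label{thm3}
Let $n\ge C_0L$, where $C_0=240^2$. Fix $w_1\ge\cdots\ge w_m>0$, and let $u_1,\ldots,u_m$ be independent and uniform on the unit sphere. Put
\[
\nu=\min\{m,n\},\qquad \bar w=\frac1n\sum_{i=1}^{\nu}w_i .
\]
With probability at least $1-6/(m+n)$, the following statements hold for every consistent system \eqref{sys}.
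\begin{enumerate}
\item[(i)] Every run of the GRMK method has halving time at most $C(\nu+L^2\bar w/\sigma^2)$.
\item[(ii)] If $w_1\le nw_m$, there is an $x_0\in\mathrm R(A^T)$ from which every run has halving time at least $cL^{-2}(\nu+\bar w/\sigma^2)$.
\end{enumerate}
With the same probability, (i) holds simultaneously for all choices of the row norms.
\end{theorem}

\begin{proof}
Write $u_i=\gamma_i/\|\gamma_i\|_2$ with independent standard normal vectors $\gamma_i$. Almost surely $A$ has rank $\nu$. Note that $L\ge1$. Let $t_0$ be the largest power of two not exceeding $n/(C_0L)$. For $1\le j\le t_0$ put $\varepsilon_j=3\sqrt{jL/n}\le1/80$.

Apply Lemma~\ref{lem1} with $\xi=2\sqrt{jL}$ to every set $S$ of $j\le t_0$ rows. Outside an event of probability at most
\[
\sum_{j\ge1}2m^j\exp(-2jL)\le\frac4{m+n},
\]
all singular values of every matrix $(\gamma_i/\sqrt n)_{i\in S}$ lie in $[1-\varepsilon_j,1+\varepsilon_j]$. So do the norms of its columns. Normalizing the columns gives $\|B_S\|_2\le4\varepsilon_j/(1-\varepsilon_j)^2\le5\varepsilon_j$. Hence
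\begin{equation}\label{event}
\mu_{t_0}^2\le225L/n,\qquad 256\,t_0\,\mu_{t_0}^2\le1,\qquad \|\gamma_i\|_2\le1.1\sqrt n\ \text{ for all }i .
\end{equation}
This event involves neither the norms nor the order of the rows. We assume it from now on.

\emph{Proof of (i).} Let $t_1$ be the smallest power of two exceeding $m$, and take $t=\min\{t_0,t_1\}$. Then $t$ is admissible and $t\le2\nu$. If $t=t_1$, then $w_t=0$. Otherwise $w_t\le n\bar w/t_0\le2C_0L\bar w$. The first inequality in \eqref{omega} and \eqref{event} give $\Omega_t\le CL^2\bar w$, and Theorem~\ref{thm2} proves (i).

\emph{Proof of (ii).} Consider a run with $e_0=v$, $\|v\|_2=1$, and halving time $T$. With $\rho=\|e_T\|_2\le1/2$, we have
\[
1-\rho\le v^T(e_0-e_T)=\sum_{k<T}\alpha_k\,u_{i_k}^Tv,\qquad \sum_{k<T}\alpha_k^2=1-\rho^2 .
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{half}
\sum_{k<T}(u_{i_k}^Tv)^2\ge\frac{1-\rho}{1+\rho}\ge\frac13 .
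\end{equation}
We use two starting errors. The first is the vector given by Lemma~\ref{lem2} in $\mathrm R(A^T)$. For it, \eqref{half} implies
\begin{equation}\label{first}
T\ge\frac{\nu}{12L}.
\end{equation}
The second is a minimizer $v$ in \eqref{sigma}. We shall show that every run from it satisfies
\begin{equation}\label{second}
T+\frac{\nu}{12L}\ge\frac{c\,\bar w}{L^2\sigma^2}.
\end{equation}
The larger of these two lower bounds for $T$ proves (ii).

For the second start, $(u_i^Tv)^2\le\sigma^2/w_i$, so \eqref{half} gives
\begin{equation}\label{harm}
\sum_{k<T}\frac1{w_{i_k}}\ge\frac1{3\sigma^2}.
\end{equation}
Choose $q\le\nu$ to maximize $qw_q$. Then
\begin{equation}\label{q}
n\bar w\le qw_q\sum_{i\le\nu}\frac1i\le2Lqw_q .
\end{equation}
If $q<C_0L$, then \eqref{harm} gives $T\ge w_m/(3\sigma^2)\ge w_q/(3n\sigma^2)$, and \eqref{second} follows from \eqref{q}. So assume $q\ge C_0L$, and let $g$ be the largest power of two not exceeding $q/(C_0L)$. Then $g\le t_0$ and $g\le\nu/(12L)$.

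We first show that the $q$ longest rows detect every combination of at most $g$ rows. Fix a set $S$ of $j$ rows, $1\le j\le g$, and condition on $(\gamma_i)_{i\in S}$. In an orthonormal basis of the span of these vectors, the projections of the $\gamma_i$ with $i\le q$, $i\notin S$, form a standard Gaussian matrix. It has $j$ columns and between $q-g$ and $q$ rows. By Lemma~\ref{lem1}, with probability at least $1-\exp(-2jL)$ its smallest singular value is at least
\[
\sqrt{q-g}-3\sqrt{gL}\ge0.9\sqrt q .
\]
This holds for all $S$ outside an event of probability at most $2/(m+n)$. Then every vector $z$ in the span of at most $g$ rows has $\max_{i\le q}|\gamma_i^Tz|\ge0.9\|z\|_2$. By \eqref{event},
\begin{equation}\label{detect}
\|Az\|_\infty^2\ge\frac{w_q}{4n}\|z\|_2^2 .
\end{equation}

For $k<T$ we have $\|r_k\|_\infty\ge\sigma/2$, and \eqref{weak} gives
\begin{equation}\label{inv}
\frac1{w_{i_k}}\le\frac{2\alpha_k^2}{\|r_k\|_\infty^2}\le\frac{8\alpha_k^2}{\sigma^2}.
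\end{equation}
Call a step $k<T$ \emph{small} if $\|r_k\|_\infty\le4\sigma$. By the first inequality in \eqref{inv}, the other steps contribute at most $1/(8\sigma^2)$ to \eqref{harm}. So the small steps contribute at least $1/(5\sigma^2)$.

Cut $\{0,\ldots,T-1\}$ into $\lceil T/g\rceil$ blocks of at most $g$ consecutive steps. In a block containing a small step, let $f\le l$ be the first and last small steps. The vector $z=e_f-e_l$ is a combination of at most $g$ rows, and $\|Az\|_\infty\le8\sigma$. Apply \eqref{inv}, then \eqref{rev} with $t=t_0$, and then \eqref{detect}:
\[
\sum_{f\le k<l}\frac1{w_{i_k}}\le\frac8{\sigma^2}\sum_{f\le k<l}\alpha_k^2
\le\frac{32}{\sigma^2}\|z\|_2^2\le\frac{8192\,n}{w_q}.
\]
Step $l$ contributes at most $1/w_m\le n/w_q$. Consequently
\[
\Big(\frac Tg+1\Big)\frac{8193\,n}{w_q}\ge\frac1{5\sigma^2}.
\]
Since $g>q/(2C_0L)$, we get $T+g\ge cqw_q/(Ln\sigma^2)$. Now \eqref{q} and $g\le\nu/(12L)$ give \eqref{second}.
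\end{proof}

\begin{remark}\label{rem4}
To see the size of the gain, let $m=4n$ and $w_i=\max\{1,n/i\}$. Whenever $m\ge4n$ and $w_m\ge1$, Lemma~\ref{lem1} and \eqref{event} give $\lambda\ge cm/n$ with high probability, and hence $\sigma^2\ge c/n$. Lemma~\ref{lem2}, applied to the orthogonal complement of the first $\lfloor n/2\rfloor$ rows, gives $\sigma^2\le16L/n$.

The a priori halving time obtained from \eqref{zl} has order $w_1\|A\|_F^2/(w_m\lambda)\ge n^2$. The bounds of \cite{Nut} give at best the order $w_2/\sigma^2\ge cn^2/\log n$. Since $\bar w\le1+\ln n$, Theorem~\ref{thm3} gives $O(n\log^3n)$.
\end{remark}

\begin{remark}
Zhang and Li \cite{ZL} noted that their factor is larger than the GRK factor, although the two methods behaved alike in their experiments. Since $\nu\le\|A\|_F^2/\lambda$ and $\bar w/\sigma^2\le(m/n)\|A\|_F^2/\lambda$, part (i) bounds the halving time by
\[
C\Big(1+\frac mnL^2\Big)\frac{\|A\|_F^2}{\lambda}.
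\]
For $m=O(n)$ this is the GRK guarantee up to a factor $O(L^2)$, however the rows are scaled.

For very tall matrices the methods really differ. Let $n$ be even and $m=n^2$, and take $w_i=n$ for $i\le n/2$ and $w_i=1$ otherwise. As in Remark~\ref{rem4}, $\lambda\ge cn$ and $\sigma^2\le8L/n$ with high probability. The GRK method halves the error in $O(\|A\|_F^2/\lambda)=O(n)$ steps \cite{BW,SHZX}. By part (ii), the GRMK method needs at least $cn^2/\log^3n$ steps from some initial guess.
\end{remark}

\section{Widely separated row norms and the GMBK method}\label{sec5}

Our last estimate holds for all matrices and for both methods in Algorithm~\ref{alg1}. Partition the row indices into nonempty classes $\mathcal C_1,\ldots,\mathcal C_p$, for instance in order of decreasing norm. Let $A_l$ consist of the rows in the first $l$ classes, and put $\sigma_l=\sigma(A_l)$. Define
\[
K_l=\max\Big\{1,\ \frac{4\max_{i\in\mathcal C_l}w_i}{\sigma_l^2}\Big\}\quad(l\le p),\qquad
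\Lambda_l=\ln\Big(1+\frac{2\sigma_l^2}{\sigma_{l+1}^2}\Big)\quad(l<p).
\]

\begin{theorem}\label{thm4}
Let $\Pi=\prod_{l<p}\big(1+K_l(1+\Lambda_l)\big)$. Every run of the GRMK or GMBK method satisfies
\[
\|x_k-x_\star\|_2^2\le\exp\Big(\frac1{K_p}-\frac{k+1}{K_p\Pi}\Big)\|x_0-x_\star\|_2^2,\qquad k=0,1,2,\ldots
\]
\end{theorem}

\begin{proof}
Assume $e_k\ne0$. Let $P_l$ be the orthogonal projector onto $\mathrm R(A_l^T)$, and define
\[
Q_p(x)=\sigma_p^2\|P_px\|_2^2,\qquad Q_l(x)=\sigma_l^2\|P_lx\|_2^2+\tfrac12Q_{l+1}(x)\quad(l<p).
\]
We have $\sigma_l\|P_lx\|_2\le\|A_lx\|_\infty\le\|Ax\|_\infty$ and $\|P_lx\|_2\le\|P_{l+1}x\|_2$. So for nonzero $x\in\mathrm R(A^T)$,
\begin{equation}\label{Q}
Q_l(x)\le2\|Ax\|_\infty^2\quad(l\le p),\qquad
0\le\ln\frac{2Q_l(x)}{Q_{l+1}(x)}\le\Lambda_l\quad(l<p).
\end{equation}

The \emph{level} of a step is the largest $l$ such that the step projects onto a row of $\mathcal C_l$. If step $j$ has level $l$, its displacement $\Delta=e_j-e_{j+1}$ lies in $\mathrm R(A_l^T)$ and is orthogonal to $e_{j+1}$. Hence
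\[
\|P_he_{j+1}\|_2^2=\|P_he_j\|_2^2-\|\Delta\|_2^2,\qquad h\ge l,
\]
and no $Q_h$ with $h\ge l$ increases. The step annihilates the residual of some row $i\in\mathcal C_l\cap\mathcal I_j$. By \eqref{weak} and \eqref{Q},
\[
\|\Delta\|_2^2\ge\frac{\|r_j\|_\infty^2}{2w_i}\ge\frac{Q_l(e_j)}{4w_i}.
\]
Therefore $\ln Q_l$ decreases by at least $1/K_l$ in this step.

Consider the first $k$ steps. Let $N_l$ be one plus the number of steps of level at least $l$, so that $N_1=k+1$ and $N_{p+1}=1$. Let $D_l$ be the total decrease of $\ln Q_l$ over the steps of level at most $l$. We have just shown that
\[
N_l\le N_{l+1}+K_lD_l .
\]
For $l<p$, the steps of level at most $l$ form at most $N_{l+1}$ maximal stretches of consecutive steps. By \eqref{Q}, over each stretch the decrease of $\ln Q_l$ exceeds that of $\ln Q_{l+1}$ by at most $\Lambda_l$. Thus
\[
D_l\le D_{l+1}+\Lambda_lN_{l+1}.
\]
As $K_l\ge1$, the last two inequalities give
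\[
\max\{N_l,D_l\}\le\big(1+K_l(1+\Lambda_l)\big)\max\{N_{l+1},D_{l+1}\}.
\]
Also $\max\{N_p,D_p\}\le1+K_pD_p$, so $k+1\le\Pi(1+K_pD_p)$. Since $D_p=\ln(\|e_0\|_2^2/\|e_k\|_2^2)$, the theorem follows.
\end{proof}

\begin{remark}
With $p=1$ we again recover the order $w_1/\sigma^2$. With more classes, a gap between row norms can enter only through a logarithm. For example, let $A$ have rank at least three, with $w_1=w_2=R\ge1$, all other $w_i=1$, and $|u_1^Tu_2|\le1/2$. Take $p=2$ and $\mathcal C_1=\{1,2\}$. Then $R/4\le\sigma_1^2\le R$, so $K_1\le16$, and the halving time is at most
\[
C\sigma^{-2}\ln(2+R/\sigma^2)
\]
instead of $CR/\sigma^2$. Here $\sigma\le1$, and $\sigma$ does not decrease as $R$ grows. This also shows that some restriction on $w_1/w_m$ is necessary in Theorem~\ref{thm3}(ii).

For fixed directions, a subpolynomial dependence on $w_1/w_m$ can already be deduced from the work of G\"unt\"urk and Thao \cite{GT}. They proved that $\sum_k\|x_{k+1}-x_k\|_2^s\le C_s\|e_0\|_2^s$ for every $s>0$ and every order of the projections, with $C_s$ depending on the whole family of subspaces. Theorem~\ref{thm4} uses the greedy rule to obtain an explicit bound in terms of only the row norms and $\sigma_1,\ldots,\sigma_p$.
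\end{remark}

\end{document}
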